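\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eb}{\bar{\mathbb{E}}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\fl}{\underline{f}}
\newcommand{\fp}{\bar f^{\,\prime}}
\newcommand{\pen}{\operatorname{pen}}

\title{A Short Proof of the Rates for\\ High Dimensional Latent Panel Quantile Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Belloni, Chen, Madrid Padilla and Wang on panel quantile regression with $\ell_1$ and nuclear norm penalties under $\beta$-mixing. The proof has one probabilistic estimate, derived from scratch using an independent copy, a net and Markov's inequality. On shrinking balls it places the error in the restricted set, and on one larger ball it gives the rate.

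We also observe that the growth condition of the original theorem eventually fails whenever the latent matrix is nonzero. We therefore run the argument under a weaker condition, which holds in standard designs when the entries of the latent matrix are constrained to be bounded. The resulting bound has explicit constants and allows smaller penalties, which give a faster rate.
\end{abstract}

\section{Introduction}

Asset returns may be driven by a few of many observed characteristics, by unobserved common factors, or by both. To separate these effects at a quantile level $\tau$, Belloni, Chen, Madrid Padilla and Wang \cite{BCMW} study the model
\begin{equation}\label{model}
Y_{i,t}=X_{i,t}'\theta+\Pi_{i,t}+\epsilon_{i,t},\qquad
\Pb(\epsilon_{i,t}\le 0\mid X_{i,t})=\tau,\qquad i\in[n],\ t\in[T],
\end{equation}
with $\theta\in\R^p$ sparse and $\Pi\in\R^{n\times T}$ of low rank. Their main result, \cite[Theorem 4.2]{BCMW}, bounds the errors of a penalized estimator of $\theta$ and $\Pi$ when the data are dependent over time.

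The original proof has seven lemmas, three of them probabilistic. Two control the scores, one for each penalty, and place the error in a restricted set. The third controls the loss on that set by splitting it into four processes. These lemmas draw on symmetrization for probabilities, the exponential contraction inequality and two theorems on random matrices.

We replace all three by one bound, Lemma \ref{lem:ball}. Two observations make this possible. First, the scores need not be studied at all. If the centered loss is controlled on a ball of the penalty norm, with a failure probability that does not depend on the radius, then letting the radius tend to zero yields the restricted set. Second, such control is elementary if a multiple of the norm, and a term quadratic in the covariates, are subtracted \emph{before} the supremum is taken. The first subtraction makes the expected supremum exponentially small, so no concentration theorem is needed. The second removes the need to truncate the covariates or to condition on their empirical moments.

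\paragraph{Related Literature}
The restricted set, the Taylor bound on the risk and the use of convexity along rays are standard in $\ell_1$-penalized estimation; see van de Geer \cite{vdG} and Belloni and Chernozhukov \cite{BC}, whose scheme \cite{BCMW} follows. The nuclear norm inequality we use is from \cite{RFP,NW}, and the comparison of a $\beta$-mixing sequence with an independent one is as in Yu \cite{Yu}. We take the subtraction of quadratic terms from the offset processes of Liang, Rakhlin and Sridharan \cite{LRS}. Our Lemma \ref{lem:comp} is not a new inequality. It combines offset symmetrization and contraction (see \cite{LT,LRS} and \cite[Lemmas G.1--G.2]{Vij}), and we prove the two in a single step.

For independent data, nuclear norm penalties with Lipschitz losses are treated in \cite{EvdG,ACL}. Closest to the present setting is Feng \cite{Feng}, who has independent errors and low dimensional covariates, and who also proves a cone lemma and an empirical process bound separately. Feng identifies large entries of the error matrix as the obstacle to a quadratic lower bound on the risk, and imposes the entrywise constraint that we use in Corollary \ref{cor}. Under dependence, \cite{WSZ} uses sequential symmetrization for a fixed number of covariates, and \cite{Liu} uses chaining and peeling for a model without covariates. We know of no proof of the theorem of \cite{BCMW} other than the original.

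\paragraph{Outline}
Section \ref{sec:est} defines the estimator and Section \ref{sec:theory} states the assumptions and results. Complete proofs are in the Supplementary Material, which follows the references.

\paragraph{Notation}
Let $[m]=\{1,\dots,m\}$, $N=nT$ and $x_+=x\vee0$. For vectors, $\|\cdot\|$ and $\|\cdot\|_1$ are the Euclidean and $\ell_1$ norms, and $\delta_S$ is the restriction of $\delta$ to $S$. For matrices, $\|\cdot\|_F$, $\|\cdot\|_2$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$ are the Frobenius, spectral, nuclear and entrywise maximum norms. For an array $z=(z_{i,t})$ we put $\Eb z=N^{-1}\sum_{i,t}\E z_{i,t}$. Limits are taken as $n\to\infty$, and the model may change with $n$.

\section{The Estimator}\label{sec:est}

\subsection{Basic Setting}
Fix $\tau\in(0,1)$ and treat $(\theta,\Pi)$ in \eqref{model} as nonrandom. Let $S$ be the support of $\theta$, $s=|S|$ and $r=\operatorname{rank}(\Pi)$. We assume $n\ge3$ and fix an integer $c\in[T]$, the time lag beyond which observations are treated as independent. Put $L=\log(pc\vee n)\ge 1$. For $h=(\delta,\Delta)\in\R^p\times\R^{n\times T}$ define $u_{i,t}(h)=X_{i,t}'\delta+\Delta_{i,t}$ and
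\[
\Omega(h)=\sqrt L\,\|\delta\|_1+\frac{\|\Delta\|_*}{\sqrt N},\qquad
\Lambda(h)=\sqrt L\,\|\delta_S\|_1+\frac{\sqrt r\,\|\Delta\|_F}{\sqrt N}.
\]

\subsection{Estimator}
Let $\rho_\tau(z)=(\tau-1\{z\le0\})z$ and $\hat\sigma_j^2=N^{-1}\sum_{i,t}X_{i,t,j}^2$. Given $B\in[\|\Pi\|_\infty,\infty]$, let $(\hat\theta,\hat\Pi)$ minimize
\begin{equation}\label{est}
\frac1N\sum_{i,t}\rho_\tau(Y_{i,t}-X_{i,t}'\tilde\theta-\tilde\Pi_{i,t})
+\nu_1\sum_{j}\hat\sigma_j|\tilde\theta_j|+\nu_2\|\tilde\Pi\|_*
\quad\text{subject to }\|\tilde\Pi\|_\infty\le B.
\end{equation}
The estimator in \cite[Theorem 4.2]{BCMW} is the case $B=\infty$. We write $\hat h=(\hat\delta,\hat\Delta)=(\hat\theta-\theta,\hat\Pi-\Pi)$, and we describe the tuning parameters by numbers $\lambda>0$ and $b\ge1$ such that
\begin{equation}\label{tuning}
\nu_1/\sqrt L\in[\lambda,b\lambda],\qquad \nu_2\sqrt N\in[\lambda,b\lambda].
\end{equation}

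\section{Theory}\label{sec:theory}

\subsection{Estimating the coefficients and the latent matrix}

The following conditions are those of \cite{BCMW}, regrouped. Let $W_{i,t}=(X_{i,t},\epsilon_{i,t})$. The mixing coefficient $\beta(j)$ is the supremum, over $i$ and $t_0$, of the total variation distance between the joint law of $(W_{i,t})_{t\le t_0}$ and $(W_{i,t})_{t\ge t_0+j}$ and the product of their two laws.

\begin{assumption}\label{a:samp}
(i) The sequences $(W_{i,t})_{t\in[T]}$, $i\in[n]$, are independent.
(ii) They are stationary, and there are constants $\mu>2$ and $\mu'\in(0,\mu)$ with $\beta(j)=O(j^{-\mu})$ and $npT\lfloor T^{1/(1+\mu')}\rfloor^{-\mu}\to0$.
\end{assumption}

\begin{assumption}\label{a:dens}
Given $X_{i,t}=x$, the error $\epsilon_{i,t}$ has a differentiable density on $\R$. Uniformly in $i,t,x$, this density is at least $\fl>0$ at zero, and its derivative is at most $\fp$ in absolute value.
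\end{assumption}

\begin{assumption}\label{a:cov}
All $\E X_{i,t,j}^2$ equal $1$, and $\gamma:=\Pb(\max_j|\hat\sigma_j^2-1|>1/4)\to0$.
\end{assumption}

The restricted set of \cite{BCMW} is
\[
A=\bigl\{h:\ \sqrt L\,\|\delta_{S^c}\|_1+\|\Delta\|_*/\sqrt N\le C_0\Lambda(h)\bigr\}.
\]
There $C_0$ is an unspecified constant that depends on the tuning; here any $C_0>6b$ will do. Let $J(h)=\fl\,\Eb\,u(h)^2$, and let $S_m(\delta)$ consist of $S$ and the indices of the $m$ largest $|\delta_j|$ outside $S$.

\begin{assumption}\label{a:id}
For some $m\ge0$, both of the following quantities are positive:
\[
\text{(i)}\ \ \kappa_m=\inf_{h\in A,\,\delta\ne0}\frac{J(h)^{1/2}}{\|\delta_{S_m(\delta)}\|+\|\Delta\|_F/\sqrt N},
\qquad
\text{(ii)}\ \ q=\frac38\inf_{h\in A,\,\delta\ne0}\frac{J(h)^{3/2}}{\fp\,\Eb|u(h)|^3}.
\]
\end{assumption}

Note that $\kappa_0\ge\kappa_m$. We assume $s+r\ge1$, since otherwise these infima are over the empty set. (In that case Step 1 of Section \ref{sec:main} gives $\Pb(\hat h=0)\to1$.) Bounds that divide by $m$ are asserted for $m\ge1$.

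\begin{theorem}[{\cite[Theorem 4.2]{BCMW}}]\label{thm:main}
Let $B=\infty$, $c=c_T=\lceil T^{1/(1+\mu')}\rceil$, $d_T=\lfloor T/(2c_T)\rfloor$, and
\[
\nu_1\asymp\sqrt{\frac{c_TL}{nd_T}}\,(\sqrt n+\sqrt{d_T}),\qquad
\nu_2\asymp\frac{c_T}{nT}(\sqrt n+\sqrt{d_T}).
\]
Let $\phi_n/(\fl^{1/2}\log(c_T+1))\to\infty$ and
\[
\eta_n=\frac{\phi_n\sqrt{c_TL}\,\bigl(\sqrt{1+s}+\sqrt{r/L}\bigr)}{\kappa_0\,\fl^{1/2}}
\Bigl(\frac1{\sqrt n}+\frac1{\sqrt{d_T}}\Bigr).
\]
If Assumptions \ref{a:samp}--\ref{a:id} hold and $q\ge C\eta_n$ for a large enough constant $C$, then
\[
\|\hat\theta-\theta\|=O_\Pb\Bigl(\frac{1+\sqrt{s/m}}{\kappa_m}\,\eta_n\Bigr),\qquad
\frac1{nT}\|\hat\Pi-\Pi\|_F^2=O_\Pb\Bigl(\frac{\eta_n^2}{\kappa_0^2}\Bigr).
\]
\end{theorem}

We derive this from a finite sample bound. Set $\C=\{h:\Omega(h)\le6b\Lambda(h)\}$, a subcone of $A$, and
\[
K=\sqrt{sL+r},\qquad k=n+\lceil T/c\rceil,\qquad
w=\sqrt{\frac{ck}{N}}\le\sqrt{\frac2n+\frac cT},\qquad
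\alpha=\gamma+N\beta(c)+c^2e^{-k}.
\]

\begin{theorem}\label{thm:finite}
Let Assumptions \ref{a:samp}(i), \ref{a:dens}, \ref{a:cov} and \ref{a:id}(i) hold, and let $\lambda\ge80w$. Let $D\ge1$ and $\eta=14Db\lambda K/\kappa_0$, and suppose that
\begin{equation}\label{third}
\fp\,\Eb|u(h)|^3\le D\eta^2\quad\text{for all $h\in\C$ with $J(h)=\eta^2$ and $\|\Delta\|_\infty\le2B$.}
\end{equation}
Then, with probability at least $1-2\alpha$,
\[
J(\hat h)\le\eta^2,\qquad
\frac{\|\hat\Delta\|_F^2}{N}\le\frac{\eta^2}{\kappa_0^2},\qquad
\|\hat\delta\|^2\le\frac{\eta^2}{\kappa_m^2}\Bigl(1+6b\sqrt{\frac{s+r/L}{m}}\Bigr).
\]
\end{theorem}

Theorem \ref{thm:finite} does not need stationarity, and it covers independent data by taking $c=1$. It also allows $\lambda\asymp w$, which removes the factor $\phi_n\sqrt{c_T}$ from the rate.

\subsection{The growth condition}

The condition $q\ge C\eta_n$ implies \eqref{third}, but it is far stronger, because $A$ contains matrices with a single nonzero entry.

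\begin{proposition}\label{prop:spike}
Under Assumptions \ref{a:dens}--\ref{a:id}, if $r\ge1$ then $q\kappa_0\le3/(8\sqrt{nT})$. Hence the hypotheses of Theorem \ref{thm:main} force $r=0$ for all large $n$.
\end{proposition}

Read literally, then, Theorem \ref{thm:main} is vacuous for a nonzero latent matrix. The proof of Theorem \ref{thm:finite} makes no use of this. That theorem directly gives the stated rate for $\hat\Pi$ for every $r$, and the stated rate for $\hat\theta$ when $r\le(s+m)L$. For larger $r$ its bound for $\hat\theta$ has $s+r/L$ in place of $s$, and only to cover this range of the printed statement do we invoke Proposition \ref{prop:spike}. The same term arises in the last display of the original proof, where a factor $\sqrt{r/L}$ is dropped, a step that is justified when $r=O(L)$.

Unlike the original condition, \eqref{third} holds in ordinary models once $B$ is finite. We make no such claim for $B=\infty$.

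\begin{corollary}\label{cor}
Let Assumptions \ref{a:samp}(i), \ref{a:dens}, \ref{a:cov} and \ref{a:id}(i) hold, with $\lambda\ge80w$ and $\lambda K\to0$. Suppose that $\Eb|X'\delta|^3\le B_1(\Eb(X'\delta)^2)^{3/2}$ for all $\delta$, and that $B$, $B_1$, $b$, $\fp$, $1/\fl$ and $1/\kappa_0$ are bounded. Then for large $n$ the conclusions of Theorem \ref{thm:finite} hold with $D=1+8B\fp/\kappa_0^2$.
\end{corollary}

For example, take independent data with $X_{i,t}\sim\mathcal N(0,I_p)$, $\log p=o(nT)$, standard Cauchy errors independent of the covariates, $\tau=1/2$ and a fixed $B$. Then $J(h)=\fl\,(\|\delta\|^2+\|\Delta\|_F^2/N)$, so $\kappa_m^2\ge\fl/2$ for all $m$. With $c=b=1$ and $\lambda=80w$ we obtain
\[
\|\hat\theta-\theta\|^2+\frac{\|\hat\Pi-\Pi\|_F^2}{nT}
=O_\Pb\Bigl(\bigl(s\log(p\vee n)+r\bigr)\Bigl(\frac1n+\frac1T\Bigr)\Bigr)
\]
whenever this rate tends to zero.

\begin{thebibliography}{99}\small
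\bibitem{ACL} Alquier, P., Cottet, V. and Lecu\'e, G. (2019). Estimation bounds and sharp oracle inequalities of regularized procedures with Lipschitz loss functions. \emph{Ann. Statist.} \textbf{47}. arXiv:1702.01402.
\bibitem{BCMW} Belloni, A., Chen, M., Madrid Padilla, O.~H. and Wang, Z. (2023). High dimensional latent panel quantile regression with an application to asset pricing. \emph{Ann. Statist.} \textbf{51}. arXiv:1912.02151. Numbering refers to the revised version.
\bibitem{BC} Belloni, A. and Chernozhukov, V. (2011). $\ell_1$-penalized quantile regression in high-dimensional sparse models. \emph{Ann. Statist.} \textbf{39} 82--130.
\bibitem{EvdG} Elsener, A. and van de Geer, S. (2018). Robust low-rank matrix estimation. \emph{Ann. Statist.} \textbf{46}. arXiv:1603.09071.
\bibitem{Feng} Feng, J. (2024). Nuclear norm regularized quantile regression with interactive fixed effects. \emph{Econometric Theory} \textbf{40}. arXiv:1911.00166.
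\bibitem{LT} Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.
\bibitem{LRS} Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. arXiv:1502.06134.
\bibitem{Liu} Liu, X. (2026). Approximate quantile factor models. arXiv:2610.33461.
\bibitem{NW} Negahban, S. and Wainwright, M.~J. (2011). Estimation of (near) low-rank matrices with noise and high-dimensional scaling. \emph{Ann. Statist.} \textbf{39} 1069--1097.
\bibitem{RFP} Recht, B., Fazel, M. and Parrilo, P.~A. (2010). Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. \emph{SIAM Rev.} \textbf{52} 471--501.
\bibitem{vdG} van de Geer, S. (2008). High-dimensional generalized linear models and the lasso. \emph{Ann. Statist.} \textbf{36} 614--645.
\bibitem{Ver} Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
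\bibitem{Vij} Vijaykumar, S. (2021). Localization, convexity, and star aggregation. arXiv:2105.08866.
\bibitem{WSZ} Wang, Y., Su, L. and Zhang, Y. (2022). Low-rank panel quantile regression: estimation and inference. arXiv:2210.11062.
\bibitem{Yu} Yu, B. (1994). Rates of convergence for empirical processes of stationary mixing sequences. \emph{Ann. Probab.} \textbf{22} 94--116.
\end{thebibliography}

\bigskip
\begin{center}\Large Supplementary Material\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theHsection}{S\arabic{section}}

\section{Proof of Theorem \ref{thm:finite}}

\subsection{Auxiliary lemmas}

Write
\[
g_{i,t}(h)=\rho_\tau(\epsilon_{i,t}-u_{i,t}(h))-\rho_\tau(\epsilon_{i,t}),\qquad
\hat M(h)=\frac1N\sum_{i,t}g_{i,t}(h),\qquad M(h)=\E\hat M(h).
\]
Let $\pen(h)$ be the penalty in \eqref{est} at $(\theta,\Pi)+h$, and let $\mathcal E=\{\max_j|\hat\sigma_j^2-1|\le1/4\}$. A bar over a random function denotes its pointwise mean.

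The first lemma replaces a Lipschitz loss by random signs.

\begin{lemma}\label{lem:comp}
Let $(g_i,u_i,v_i)$ be finitely many independent triples of integrable random functions on a finite set $H$, with $|g_i(h)-g_i(\tilde h)|\le|u_i(h)-u_i(\tilde h)|$ for all $h,\tilde h$. Let $\xi_i$ be independent uniform signs, independent of the triples. Then for every $G:H\to\R$,
\[
\E\max_H\Bigl\{G+\sum_i(\bar g_i-g_i-\bar v_i-v_i)\Bigr\}
\le\E\max_H\Bigl\{G+2\sum_i(\xi_iu_i-v_i)\Bigr\}.
\]
\end{lemma}

\begin{proof}
It suffices to treat one triple $(g,u,v)$: we can then replace the summands one at a time, conditioning on the others and absorbing them into $G$. Let $h$ be a maximizer on the left, and let $\tilde h$ have the same law as $h$ and be independent of the triple. Then $\E\bar g(h)=\E g(\tilde h)$, $\E\bar v(h)=\E v(\tilde h)$ and $\E G(h)=\E G(\tilde h)$. With $F=G-2v$, the left side therefore equals
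\begin{align*}
\E\bigl[g(\tilde h)-g(h)+\tfrac12F(h)+\tfrac12F(\tilde h)\bigr]
&\le\E\bigl[|u(\tilde h)-u(h)|+\tfrac12F(h)+\tfrac12F(\tilde h)\bigr]\\
&\le\E\bigl[\tfrac12\max_H(F+2u)+\tfrac12\max_H(F-2u)\bigr],
\end{align*}
and the last expression is the right side.
\end{proof}

The next lemma is the only estimate on the data that we need.

\begin{lemma}\label{lem:ball}
Under Assumptions \ref{a:samp}(i) and \ref{a:cov}, for every $R>0$ the event
\[
\mathcal E_R=\mathcal E\cap\Bigl\{\sup_{\Omega(h)\le R}\,[M(h)-\hat M(h)]\le20wR\Bigr\}
\]
has probability at least $1-\alpha$.
\end{lemma}

\begin{proof}
For $l\in[c]$ let $I_l=\{(i,t):t\equiv l \bmod c\}$, and let $\Delta^{(l)}$ be the corresponding submatrix of $\Delta$. It has at most $\lceil T/c\rceil$ columns. Put $a=w\sqrt L$ and
\[
\Omega_l(h)=\frac{\sqrt L\,\|\delta\|_1}{c}+\frac{\|\Delta^{(l)}\|_*}{\sqrt{cN}},\qquad
v_{i,t}(h)=a\sum_j|\delta_j|X_{i,t,j}^2.
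\]
We have $\sum_l\|\Delta^{(l)}\|_*\le\sqrt c\,\|\Delta\|_*$. For rank one this is the Cauchy--Schwarz inequality, and the general case follows by summing over a singular value decomposition. Thus $\sum_l\Omega_l\le\Omega$. Define
\[
Z_l=\sup_{\Omega(h)\le R}\Bigl\{\frac1{Nw}\sum_{I_l}(\bar g_{i,t}-g_{i,t}-\bar v_{i,t}-v_{i,t})(h)-16\,\Omega_l(h)\Bigr\}\ge0.
\]
On $\mathcal E$ we have $(Nw)^{-1}\sum_{i,t}(\bar v_{i,t}+v_{i,t})(h)=\sqrt L\sum_j|\delta_j|(1+\hat\sigma_j^2)\le3\,\Omega(h)$. Summing over $l$ gives $(M-\hat M)(h)/w\le19R+\sum_lZ_l$ for $\Omega(h)\le R$. So it is enough to show that
\begin{equation}\label{goal}
\Pb(Z_l>R/c)\le|I_l|\,\beta(c)+ce^{-k}\qquad\text{for each }l.
\end{equation}

Within a row, the times in $I_l$ are $c$ apart. Splitting off one variable at a time, and using the independence of the rows, we see that the law of $(W_{i,t})_{I_l}$ is within $|I_l|\beta(c)$ in total variation of the product of its marginals. By Markov's inequality, \eqref{goal} follows if $\E Z_l\le Re^{-k}$ when these variables are independent, which we now assume.

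Let $\Xi=(\xi_{i,t})_{I_l}$ be a matrix of independent uniform signs, independent of the data, and set
\[
V=\max_{j,\pm}\sum_{I_l}\bigl(\pm\xi_{i,t}X_{i,t,j}-aX_{i,t,j}^2\bigr),\qquad
U=\max\Bigl\{\frac{2aV}{kL},\ \frac{2\|\Xi\|_2}{\sqrt k}\Bigr\}.
\]
By duality of norms and $Nw^2=ck$,
\[
\frac2{Nw}\sum_{I_l}(\xi_{i,t}u_{i,t}-v_{i,t})(h)
\le\frac2{Nw}\bigl(V\|\delta\|_1+\|\Xi\|_2\|\Delta^{(l)}\|_*\bigr)\le U\,\Omega_l(h).
\]
Since $\rho_\tau$ is $1$-Lipschitz, Lemma \ref{lem:comp} applies, with $G=-16Nw\,\Omega_l$, to finite sets that contain $0$ and increase to a dense subset of the ball. Continuity and monotone convergence give $\E Z_l\le R\,\E(U-16)_+$.

It remains to use $\cosh x\le e^{x^2/2}$ twice. First, it gives $\E e^{2aV}\le2p$, so $\E e^{2aV/(4L)}\le(2p)^{1/(4L)}\le e$ by Jensen's inequality. Second, it gives $\E e^{\sqrt k\,x'\Xi y}\le e^{k/2}$ for unit vectors $x,y$. The unit sphere of $\R^d$ has a $1/4$-net with at most $9^d$ points \cite[Corollary 4.2.13]{Ver}. Moving $x$ and $y$ to nearest net points changes $x'\Xi y$ by at most $\|\Xi\|_2/2$. So $\|\Xi\|_2/2$ is at most the maximum of $x'\Xi y$ over at most $9^k$ fixed pairs. Hence
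\[
\E e^{kU/4}\le e+9^ke^{k/2}\le e^{3k}.
\]
As $k\ge4$, we have $x_+\le e^{kx/4}$, and so $\E(U-16)_+\le e^{3k-4k}=e^{-k}$.
\end{proof}

The last lemma collects the standard deterministic facts.

\begin{lemma}\label{lem:det}
Let Assumptions \ref{a:dens} and \ref{a:cov} hold.
\begin{enumerate}
\item[(a)] On $\mathcal E$, $\ \pen(0)-\pen(h)\le3b\lambda\Lambda(h)-\frac34\lambda\Omega(h)$ for all $h$.
\item[(b)] $M\ge0$. If $D\ge1$ and $\fp\,\Eb|u(h)|^3\le DJ(h)$, then $M(h)\ge J(h)/(3D)$.
\item[(c)] Let $h\in\C$. If $\kappa_m>0$, then $\|\delta_{S_m(\delta)}\|+\|\Delta\|_F/\sqrt N\le J(h)^{1/2}/\kappa_m$ and $\Lambda(h)\le KJ(h)^{1/2}/\kappa_0$. If $q>0$, then $\fp\,\Eb|u(h)|^3\le3J(h)^{3/2}/(8q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) On $\mathcal E$ all $\hat\sigma_j$ lie in $[3/4,5/4]$, so
\[
\sum_j\hat\sigma_j(|\theta_j|-|\theta_j+\delta_j|)
\le2\sum_{j\in S}\hat\sigma_j|\delta_j|-\sum_j\hat\sigma_j|\delta_j|
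\le3\|\delta_S\|_1-\tfrac34\|\delta\|_1.
\]
Let $P_1,P_2$ be the orthogonal projections onto the column and row spaces of $\Pi$. Put $\Delta_2=(I-P_1)\Delta(I-P_2)$ and $\Delta_1=\Delta-\Delta_2$. Then $\operatorname{rank}(\Delta_1)\le2r$ and $\|\Delta_1\|_F\le\|\Delta\|_F$. Also $\|\Pi+\Delta_2\|_*=\|\Pi\|_*+\|\Delta_2\|_*$, because these two matrices have orthogonal column spaces and orthogonal row spaces. Thus
\[
\|\Pi\|_*-\|\Pi+\Delta\|_*\le\|\Delta_1\|_*-\|\Delta_2\|_*
\le2\|\Delta_1\|_*-\|\Delta\|_*\le3\sqrt r\,\|\Delta\|_F-\|\Delta\|_*.
\]
Multiply the two displays by $\nu_1$ and $\nu_2$, add, and use \eqref{tuning}.

(b) With $u=u_{i,t}(h)$, we have $\E[g_{i,t}(h)\mid X_{i,t}]=\int_0^u\{\Pb(\epsilon_{i,t}\le z\mid X_{i,t})-\tau\}\,dz$. This is nonnegative, and by Taylor's theorem it is at least $\fl u^2/2-\fp|u|^3/6$. Since $M$ is convex and $M(0)=0$, we get $M(h)\ge DM(h/D)\ge J(h)/(2D)-J(h)/(6D)$.

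(c) For $\delta\neq0$, use the definitions of $\kappa_m$ and $q$, together with $\Lambda(h)\le K(\|\delta_S\|+\|\Delta\|_F/\sqrt N)$. Since $C_0>6b$, every nonzero point of $\C$ is interior to $A$. The case $\delta=0$ therefore follows by letting $\delta\to0$, with Fatou's lemma for the third moment.
\end{proof}

\subsection{Proof of Theorem \ref{thm:finite}}\label{sec:main}

The convex function $\hat M+\pen$ is no larger at $\hat h$ than at $0$, so the same holds on the whole segment $[0,\hat h]$. By Lemma \ref{lem:det}(a) and $20w\le\lambda/4$, on $\mathcal E_R$ we have
\begin{equation}\label{basic}
M(h)+\tfrac34\lambda\Omega(h)\le\tfrac14\lambda R+3b\lambda\Lambda(h)
\qquad\text{for all $h\in[0,\hat h]$ with $\Omega(h)\le R$.}
\end{equation}

\emph{Step 1: the restricted set.} Suppose that $\mathcal E_R$ holds and $\Omega(\hat h)\ge R$. Choose $h\in[0,\hat h]$ with $\Omega(h)=R$. Since $M\ge0$, \eqref{basic} gives $\Omega(h)\le6b\Lambda(h)$, so $\hat h\in\C$ by homogeneity. Lemma \ref{lem:ball} thus shows that $\Pb(\hat h\notin\C,\ \Omega(\hat h)\ge R)\le\alpha$ for every $R>0$. Letting $R\downarrow0$, and noting that $0\in\C$, we obtain $\Pb(\hat h\notin\C)\le\alpha$.

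\emph{Step 2: the rate.} Take $R=6bK\eta/\kappa_0$ and work on $\mathcal E_R\cap\{\hat h\in\C\}$, which has probability at least $1-2\alpha$. If $J(\hat h)>\eta^2$, choose $h\in[0,\hat h]$ with $J(h)=\eta^2$. Then $h\in\C$ and $\|\Delta\|_\infty\le2B$. By Lemma \ref{lem:det}(c), $\Lambda(h)\le K\eta/\kappa_0$, and hence $\Omega(h)\le R$. Now \eqref{third}, Lemma \ref{lem:det}(b) and \eqref{basic} give
\[
\frac{\eta^2}{3D}\le M(h)\le\frac92\cdot\frac{b\lambda K\eta}{\kappa_0}=\frac{9\eta^2}{28D},
\]
which is false. Hence $J(\hat h)\le\eta^2$.

\emph{Step 3: the two errors.} Let $S'=S_m(\hat\delta)$. Lemma \ref{lem:det}(c) gives
\[
\frac{\|\hat\Delta\|_F}{\sqrt N}\le\frac\eta{\kappa_0},\qquad
\|\hat\delta_{S'}\|\le\frac\eta{\kappa_m},\qquad
\|\hat\delta\|_1\le\frac{\Omega(\hat h)}{\sqrt L}\le\frac{6bK\eta}{\kappa_m\sqrt L}.
\]
Each $|\hat\delta_j|$ with $j\notin S'$ is at most $\|\hat\delta_{S'}\|/\sqrt m$. So $\|\hat\delta\|^2\le\|\hat\delta_{S'}\|^2+\|\hat\delta_{S'}\|\,\|\hat\delta\|_1/\sqrt m$, which yields the last claim. \qed

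\section{Proofs of the remaining results}

\subsection{Proof of Proposition \ref{prop:spike}}

Let $h=(0,\Delta)$, where $\Delta$ has one entry equal to $1$ and all others equal to $0$. Since $r\ge1$, we have $h\in\C$. Also $J(h)=\fl/N$ and $\Eb|u(h)|^3=1/N$. Lemma \ref{lem:det}(c) gives $\kappa_0\le\fl^{1/2}$ and $q\le3\fl^{3/2}/(8\fp\sqrt N)$. Each conditional density is at least $(\fl-\fp|z|)_+$ at $z$, and integrating shows that $\fl^2/\fp\le1$. This proves $q\kappa_0\le3/(8\sqrt{nT})$. On the other hand, $q\ge C\eta_n$ implies $\sqrt n\,q\kappa_0\ge C\phi_n/\fl^{1/2}\to\infty$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

Assumption \ref{a:samp}(ii) forces $T\to\infty$ and $N\beta(c_T)\to0$. Both $c_T$ and $T/c_T$ grow like positive powers of $T$, so $c_T^2e^{-k}\to0$ and $\alpha\to0$. Since $T\asymp c_Td_T$, \eqref{tuning} holds with a constant $b$ and
\[
\lambda\asymp\sqrt{c_T}\,\bigl(n^{-1/2}+d_T^{-1/2}\bigr)\asymp\sqrt{c_T}\,w.
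\]
Thus $\lambda\ge80w$ for large $n$, whatever the constants in $\nu_1$ and $\nu_2$.

Take $D=1$. As $\phi_n/\fl^{1/2}\to\infty$, we have $\eta=o(\eta_n)$. So $q\ge\eta$ for large $n$, and \eqref{third} follows from Lemma \ref{lem:det}(c). Theorem \ref{thm:finite} now gives the bound for $\hat\Pi$. It also gives the bound for $\hat\theta$ when $r\le(s+m)L$, because then $(s+r/L)/m\le1+2s/m$. By Proposition \ref{prop:spike}, the hypotheses exclude $r>(s+m)L$ for large $n$. \qed

\subsection{Proof of Corollary \ref{cor}}

Here $D$ is bounded, so $\eta\to0$. Let $h$ be as in \eqref{third}. Lemma \ref{lem:det}(c) gives $\|\Delta\|_F/\sqrt N\le\eta/\kappa_0$, and then $(\Eb(X'\delta)^2)^{1/2}\le\eta/\fl^{1/2}+\eta/\kappa_0$ by the triangle inequality. Therefore, uniformly in such $h$,
\[
\fp\,\Eb|u(h)|^3\le4\fp\Bigl(\Eb|X'\delta|^3+\frac{2B\|\Delta\|_F^2}{N}\Bigr)
\le O(\eta^3)+(D-1)\eta^2.
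\]
So \eqref{third} holds for large $n$, and Theorem \ref{thm:finite} applies. \qed

\end{document}
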